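# The Exact Sparsity Threshold for Identifying Random Choice Models from Marginal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice model, viewed as a distribution over preference lists on $N$ products, is usually observed only through a few marginals. Farias, Jagabathula and Shah proposed selecting the sparsest model consistent with these marginals. We determine exactly how many lists this criterion can identify when the $K$ lists are independent and uniformly random, their weights have a density, and the marginals are noiseless. With probability tending to one, the true model is the unique sparsest fit if $K\le\binom N2$ for comparison data, $K\le\binom N2+N-1$ for top set data, and $K\le(N-1)^2$ for ranking data. With one more distinct list, uniqueness is impossible. The previous guarantees were $o(\log N)$, $o(\sqrt N)$ and $(1-\varepsilon)N\log N$, respectively. The result concerns identification; we do not give an efficient recovery algorithm.

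## 1. Introduction

A seller who knows how preference lists are distributed among customers can predict the sales of any assortment. What the seller observes is far less: for instance, the share of customers who prefer one product to another. Many distributions agree with such data. Farias, Jagabathula and Shah (2009), henceforth FJS, suggested choosing the one that uses the fewest lists.

How many customer types can this rule identify? FJS answered with a sufficient condition, under which every list has a *signature*: an entry of the data to which it alone contributes. For uniformly random lists, their Theorem 3 gives signatures for $o(\log N)$ lists under comparison data, $o(\sqrt N)$ under top set data, and $O(N)$ under ranking data. Yet each of these data types has order $N^2$ degrees of freedom.

In this paper we show that, in the same random model, every degree of freedom identifies one list.

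### 1.1. Contributions

- **An Exact Threshold:** Let $d$ be the dimension of the set of possible data vectors. For uniformly random lists, weights with a density, and noiseless data, the sparsest fit identifies the model with high probability for every $K\le d$. It identifies no model with more than $d$ lists (Theorem 2).

| Data | Previous guarantee | Exact threshold $d$ |
|---|---|---|
| Comparison | $o(\log N)$ (FJS) | $\binom N2$ |
| Top set | $o(\sqrt N)$ (FJS) | $\binom N2+N-1$ |
| Ranking | $(1-\varepsilon)N\log N$ (Jagabathula and Shah 2011) | $(N-1)^2$ |

- **A Geometric Statement:** For generic weights, identification is equivalent to a condition on the affine hull of the support (Theorem 1). The main work is to show that, with high probability, the data vectors of $d$ random lists span a hyperplane that contains the data vector of no other list.

Signatures also yield an explicit recovery procedure. Our condition establishes uniqueness only.

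### 1.2. Relevant Literature

Jagabathula and Shah (2011) extended the signature argument for ranking data to $(1-\varepsilon)N\log N$ lists. Farias et al. (2020) study sparse approximate fits to noisy marginals. De et al. (2018) and Mao and Wu (2020) learn mixtures of rankings from richer observations, such as noisy complete rankings or jointly observed comparisons.

The closest recent work is Jiang (2026), who proves that $(N-1)^2+1$ random permutation matrices fail to form a basis with probability $(e^{3/2}+o(1))N^2e^{-N}$. Independence determines the weights once the lists are known. To identify the lists, one must exclude all rival permutations at once, and there are almost $N!$ of them.

The analogous question for vectors of independent signs is classical. Odlyzko (1988) showed that the span of $n-O(n/\log n)$ random sign vectors in $\mathbb R^n$ usually contains no new sign vector, and Kahn et al. (1995) reached $n-O(1)$. The hyperplane case is studied by Irmatov (2024) and by Voigt and Ziegler (2003). It is tied to the sharp singularity probability of random matrices, for which see Hu et al. (2026). These works assume independent entries. Our vectors have order $N^2$ entries but only order $N\log N$ bits of entropy.

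Our proof borrows several techniques.

- The comparison with a lazy random walk comes from Halász (1977) and Kahn et al. (1995).
- The treatment of short relations follows Odlyzko (1988).
- The greedy choice of values with distinct subset sums is familiar from inverse Littlewood–Offord theory (Tao and Vu 2009).
- Transferring structured vectors between primes follows Nguyen and Wood (2022).
- Random transpositions, and averaging over the omitted row and column of a permutation matrix, also appear in Jiang (2026).
- Lemma 7 adapts the determinant method of Bombieri and Pila (1989) and Heath-Brown (2002), in the spirit of the two-dimensional larger sieve of Helfgott and Venkatesh (2009).

## 2. The Choice Model and Problem Formulation

### 2.1. Choice Model

There are $N\ge4$ products. A preference list is a permutation $\sigma\in S_N$, where $\sigma(a)\in\{1,\dots,N\}$ is the position of product $a$. A choice model is a probability distribution $\lambda$ on $S_N$, and $\|\lambda\|_0$ is the size of its support.

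### 2.2. Data

We observe $y=A\lambda$ exactly, where $A$ is a $0/1$ matrix with one column $A(\sigma)$ for each list. We consider the three data types in Theorem 3 of FJS.

- *Comparison Data:* the entries of $A(\sigma)$ are $\mathbf 1\{\sigma(a)<\sigma(a')\}$ for $a\ne a'$.
- *Top Set Data:* the comparison entries, together with $\mathbf 1\{\sigma(a)=1\}$ for each $a$.
- *Ranking Data:* the entries are $\mathbf 1\{\sigma(a)=r\}$ for all $a,r$.

In each case distinct lists have distinct columns. Let $d$ be the dimension of the affine hull of all columns. Its values are those in the table above, as checked in Appendix A.2.

### 2.3. Problem Formulation

We say that $\lambda$ is *identified* if it is the unique optimal solution of

$$
\text{minimize }\ \|\mu\|_0\quad\text{subject to}\quad A\mu=y,\quad \mathbf 1^\top\mu=1,\quad \mu\ge0. \tag{1}
$$

## 3. The Sparsest Fit and Its Threshold

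### 3.1. Identifiable Choice Models

Let $\sigma_1,\dots,\sigma_K$ be the support of $\lambda$. We use two conditions. The second is that of FJS, with an explicit constant.

*Isolation Condition:* The columns $A(\sigma_1),\dots,A(\sigma_K)$ are affinely independent, and their affine hull contains no other column of $A$.

*Linear Independence Condition:* $\sum_i c_i\lambda(\sigma_i)\ne0$ for every nonzero $c\in\mathbb Z^K$ with $\max_i|c_i|\le(d+1)!$.

Signatures imply isolation. Indeed, they give independence, and they force the coefficients of any column in the affine hull to be $0$ or $1$. Unlike signatures, isolation is also necessary.

**Theorem 1.** *If $\lambda$ satisfies the isolation and linear independence conditions, it is identified. If it violates the isolation condition, it is not identified.*

### 3.2. The Exact Threshold

**A Generative Model:** Draw $\sigma_1,\dots,\sigma_K$ independently and uniformly from $S_N$. Independently, draw their weights from any distribution with a density on the simplex. This includes the model of FJS, which normalizes independent uniform weights.

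**Theorem 2.** *Consider noiseless comparison, top set or ranking data, so that $d=\binom N2$, $\binom N2+N-1$ or $(N-1)^2$, respectively. Let $\lambda$ be drawn from the generative model.*

1. *If $K\le d$, then $\lambda$ satisfies both conditions, and is therefore identified, with probability $1-O(N^{-1/200})$. The implied constant is absolute.*
2. *No choice model with $\|\lambda\|_0\ge d+1$ is identified. Hence, if $K\ge d+1$, then $\lambda$ is identified with probability at most $d^2/N!$.*

The proofs are in the appendices. The difficulty in part 1 is that a union bound needs each rival list to lie in the affine hull with probability $o(1/N!)$. This is less than the probability that the rival is itself drawn.

We instead study the coefficients that would express a rival in terms of the $d$ sampled lists. Each coefficient is, up to sign, a ratio of two greatest common divisors. A sieve argument shows that the denominator is usually small. Exchanging the rival with a sampled list shows the same for the numerator. Most coefficients are therefore simple fractions, and relations of that kind are rare enough for a union bound over all rivals.

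Real-valued weights are not essential. Suppose the weights are proportional to independent uniform integers in $[1,2^{N^5}]$. For $K\le d$, linear independence then fails with probability at most $(2(d+1)!+1)^d\,2^{-N^5}=e^{-\Omega(N^5)}$, so part 1 still holds.

## 4. Conclusion and Potential Future Directions

For uniformly random lists, generic weights and noiseless data of the three types considered, the sparsest fit identifies exactly as many lists as the data have degrees of freedom.

Two questions are left open here. First, can (1) be solved efficiently at $K=d$? Second, what is the threshold for transaction data with a no-purchase option? Such data reveal nothing about the part of a list below that option, so both the notion of identification and the proof would have to change.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

Write $\tilde A(\sigma)=(1,A(\sigma))$ and $\lambda_i=\lambda(\sigma_i)$. Assume both conditions, and let $\mu$ be feasible for (1) with $\|\mu\|_0\le K$. Let $W$ be the span of the vectors $\tilde A(\sigma)$ over the support of $\mu$.

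Suppose some $\tilde A(\sigma_i)\notin W$. Choose a basis of $W$ from its spanning columns, append $\tilde A(\sigma_i)$, and take a nonzero maximal minor. Replacing the last column by a variable gives a linear form $f$ that vanishes on $W$ but not at $\tilde A(\sigma_i)$. Each $f(\tilde A(\sigma_j))$ is a $0/1$ determinant of order at most $d+1$. Feasibility gives $\sum_j f(\tilde A(\sigma_j))\lambda_j=0$, which contradicts linear independence.

Thus $W$ contains the $K$ independent vectors $\tilde A(\sigma_i)$, and so equals their span. By isolation, the support of $\mu$ lies in that of $\lambda$, and independence gives $\mu=\lambda$.

For the converse, suppose first that $\sum_i c_i\tilde A(\sigma_i)=0$ with $c\ne0$. Then $\lambda+\varepsilon c$ is another feasible model with the same support for small $\varepsilon$. Suppose next that $\tilde A(\tau)=\sum_ic_i\tilde A(\sigma_i)$ for some $\tau$ outside the support. Put $\varepsilon=\min\{\lambda_i/c_i:c_i>0\}$. Giving weight $\varepsilon$ to $\tau$ and $\lambda_i-\varepsilon c_i$ to $\sigma_i$ produces another feasible model with at most $K$ lists. ∎

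### A.2. Proof of Theorem 2

We encode each list by a vector $X(\sigma)$ in a lattice $\Lambda$ of rank $D$. The lattice comes with one or more *charts*, which are coordinate systems $\Lambda\cong\mathbb Z^D$. A chart has $b$ *class coordinates*, followed by $d_0=D-b$ *switch coordinates*.

- *Comparison Data:* There is one chart. The class coordinate is the constant $1$, and the switch coordinates are $\mathbf 1\{\sigma(a)<\sigma(a')\}$ for $a<a'$.
- *Top Set Data:* The same, except that the class coordinates are the $b=N$ indicators $\mathbf 1\{\sigma(a)=1\}$.
- *Ranking Data:* $\Lambda$ consists of the integer $N\times N$ matrices whose row and column sums are all equal, and $X(\sigma)$ is the permutation matrix. Each cell defines a chart: the common sum ($b=1$), followed by the $(N-1)^2$ entries outside that cell's row and column.

In every chart, $X(\sigma)$ is a $0/1$ vector with exactly one class coordinate equal to $1$, called its *class*. The vectors $X(\sigma)$ and $\tilde A(\sigma)$ are linear images of each other, so they satisfy the same linear relations.

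The unit vector of each switch coordinate is the difference of two vectors $X(\sigma)$ whose lists differ by a transposition. Also, every class occurs. Hence the $X(\sigma)$ generate $\Lambda$, and $d=D-1$. This gives the stated values of $d$.

From now on $N$ is large, and all asymptotic notation is uniform in the other parameters. Set

$$
\ell=\log N,\qquad \gamma=\ell^{-4},\qquad H=\exp(N^{1/100}),
$$

$$
\mathcal P=\{a/a':a,a'\in\mathbb Z,\ |a|\le H,\ 1\le a'\le H\}.
$$

Let $X_i=X(\sigma_i)$, $1\le i\le d$, be independent uniform samples. Let $\alpha_i$ be the greatest common divisor of the numbers $f(X_i)$, over all linear forms $f:\Lambda\to\mathbb Z$ that vanish on every $X_j$ with $j\ne i$. A *relation* is an identity $X(\tau)=\sum_ic_iX_i$ with $\tau\in S_N$ and $c\in\mathbb Q^d$. The class coordinates force $\sum_ic_i=1$.

The theorem follows from three lemmas, proved in Appendix B.

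**Lemma 1.** *For each $i$, $\ \mathbb P(\alpha_i=0)\le e^{-\Omega(\ell^2)}$ and $\mathbb P(\alpha_i>H)=O(\ell^2N^{-1/100})$.*

**Lemma 2.** *With probability $1-e^{-\Omega(N)}$, no relation has $2\le\|c\|_0\le\gamma d$.*

**Lemma 3.** *With probability $1-e^{-\omega(N^2)}$, no relation has both $\|c\|_0>\gamma d$ and at most $\gamma d/2$ coefficients outside $\mathcal P$.*

**Proof of part 1.** The linear independence condition holds almost surely. Isolation passes to subsets of the support, so it suffices to prove it for $K=d$. If $X_i$ lies in the span of the other samples, then $\alpha_i=0$. By Lemma 1, the samples are therefore linearly independent with probability $1-e^{-\Omega(\ell^2)}$.

Let $\mathcal B$ be the event that they are independent and their span contains $X(\tau)$ for some $\tau\notin\{\sigma_1,\dots,\sigma_d\}$. On $\mathcal B$, choose $\tau$ uniformly among all such lists, and write $X(\tau)=\sum_i c_iX_i$. If the span contains the vectors of exactly $z$ lists, the outcome $(\sigma_1,\dots,\sigma_d,\tau)$ has probability

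$$
(N!)^{-d}\,(z-d)^{-1}. \tag{2}
$$

Define $\beta_i$ like $\alpha_i$, using the same forms but evaluating them at $X(\tau)$. For these forms $f(X(\tau))=c_if(X_i)$, so $|c_i|=\beta_i/\alpha_i$.

On $\mathcal B\cap\{c_i\ne0\}$, exchanging $\sigma_i$ and $\tau$ gives another outcome in the same event, with the same span. By (2), this involution preserves probability. It interchanges $\alpha_i$ and $\beta_i$. If $c_i\notin\mathcal P$, then $c_i\neq 0$ and $\max(\alpha_i,\beta_i)>H$. Hence

$$
\mathbb P(\mathcal B,\ c_i\notin\mathcal P)\le2\,\mathbb P(\alpha_i>H).
$$

By Markov's inequality and Lemma 1, the probability that $\mathcal B$ occurs with more than $\gamma d/2$ coefficients outside $\mathcal P$ is $O(\ell^6N^{-1/100})$. Since $\tau$ is new and $\sum_i c_i=1$, we have $\|c\|_0\ge2$. Lemmas 2 and 3 thus cover the rest of $\mathcal B$, and $\mathbb P(\mathcal B)=O(N^{-1/200})$. Now apply Theorem 1.

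**Proof of part 2.** A set of at least $d+1$ columns is either affinely dependent, or consists of exactly $d+1$ columns whose affine hull contains all $N!>d+1$ columns. Either way isolation fails, and Theorem 1 applies. The first $d+1$ draws are distinct except with probability at most $\binom{d+1}2/N!\le d^2/N!$. ∎

## Appendix B. Proofs of the Lemmas

We use three more parameters:

$$
n=\lfloor N^{1/3}\rfloor,\qquad t=\lceil\ell^2\rceil,\qquad Q=9^t.
$$

### B.1. Switches

For comparison and top set data, a *switch* is the unit vector of a switch coordinate. For ranking data it is a matrix $E_{ar}+E_{a'r'}-E_{ar'}-E_{a'r}$ with $a<a'$ and $r<r'$, where the $E_{ar}$ are the matrix units. Let $\kappa$ be the uniform distribution on switches. Up to sign, $\kappa$ is the law of the unit vector of a uniform switch coordinate in a uniform chart.

Fix one chart, omitting the last row and column in the ranking case, and order its switch coordinates lexicographically. The *lead* of a switch is its first nonzero coordinate in this chart. The entry there is $1$.

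**Lemma 4.** *Let $X=X(\sigma)$ for uniform $\sigma$.*

*(a) We can write $X=X^0+\sum_{k=1}^n\xi_kv_k$, where the $\xi_k$ are independent fair bits, independent of the* frame *$(X^0,v_1,\dots,v_n)$. Each $v_k$ has law $\kappa$, and the law of $(v_1,\dots,v_n)$ is at most $2\kappa^{\otimes n}$.*

*(b) Under $\kappa$, each switch coordinate is the lead with probability at most $4/d_0$. For all but $2N^{1.95}$ of them, this probability is at least $N^{-0.1}/d_0$.*

**Proof.** (a) For comparison and top set data, take the pairs of products in positions $2k,2k+1$ for $k\le n$. For ranking data, take $n$ disjoint pairs of products at random, independently of $\sigma$. Let $\xi_k$ record whether the smaller product of the $k$th pair comes first, and let the frame record everything else.

The $v_k$ are distributed as independent uniform switches conditioned on involving disjoint products and, for ranking data, disjoint positions. That event has probability $1-O(n^2/N)\ge1/2$. The marginals are uniform by symmetry.

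(b) For comparison and top set data the lead is uniform. For ranking data, a cell with $i$ later rows and $j$ later columns is the lead with probability $4ij/(N^2d_0)$. This gives the upper bound, and the lower bound whenever $i,j\ge N^{0.95}$. ∎

### B.2. A Counting Lemma

Let $N^2/4\le m\le N^2$. Call a finitely supported distribution $\nu$ on $\mathbb Z^m$ *diffuse* if, for every prime $p$ and every subspace $U\subseteq\mathbb F_p^m$,

$$
\nu\{v:v\not\perp U\}\ge(\dim U-N)/m.
$$

At least $\dim U$ coordinates do not vanish identically on $U$. Hence the uniform distribution on unit vectors is diffuse. Applying this in each chart shows that $\kappa$ is diffuse, with $m=D$.

Let $q$ be a power of $p$. Call $x\in(\mathbb Z/q)^m$ *spread* if $\nu\{v:\langle v,x\rangle\not\equiv0\bmod p\}\ge\gamma/2$. Define

$$
\varphi_x(\theta)=\mathbb E_{v\sim\nu}\sin^2\frac{\pi\theta\langle v,x\rangle}{q},\qquad
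R_s(x)=\frac1q\sum_{\theta\in\mathbb Z/q}e^{-s\varphi_x(\theta)},\qquad R=R_{N^{1/5}}.
$$

Note that $R_s$ decreases in $s$. For $\nu=\kappa$ and a form $f:\Lambda\to\mathbb Z/q$, Fourier inversion, Lemma 4(a) and the inequality $|\cos z|\le1-\frac12\sin^2z$ give

$$
\mathbb P(f(X)=0)\le\mathbb E\,\frac1q\sum_\theta\prod_{k\le n}\Big|\cos\frac{\pi\theta f(v_k)}q\Big|\le2R_{n/2}(f)\le2R(f). \tag{3}
$$

Call $\mathcal F\subseteq(\mathbb Z/q)^m$ *$L$-thin* if the following holds: whenever an integer matrix $Z$ has a kernel of dimension $J$ modulo $p$, at most $L^J$ members of $\mathcal F$ satisfy $Zx=0$. We use two examples.

- If $q\le L$, every family is $L$-thin, by the Smith normal form.
- Suppose $q=p$, and $\mathcal F$ lies in a subspace $W$ whose elements are determined by certain coordinates, each taking at most $L$ values on $\mathcal F$. Then $\mathcal F$ is $L$-thin, because at most $J$ of these coordinates suffice to determine an element of $W\cap\ker Z$.

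**Lemma 5.** *Let $\nu$ be diffuse, $N\le L\le H^3$, and $h=m-\Delta$ for an integer $\Delta\ge0$ with $\Delta\log L\le m/\ell$. If $\mathcal F$ is an $L$-thin family of spread vectors, then*

$$
\sum_{x\in\mathcal F:\ R(x)>4/\min(q,L^2)}R(x)^h\le e^{-\omega(N^2)}.
$$

*If $q\ge L^2$, the same bound holds for the sum over all of $\mathcal F$.*

**Proof.** Put $s=\lceil N^{1/6}\rceil$ and $k=\lceil\ell\rceil$, so that $R\le R_{k^2s}$.

*Step 1: comparing $R$ with $R_s$.* Fix a spread $x$, and let $T(u)=\{\theta:\varphi_x(\theta)\le u\}$. Since $\sqrt{\varphi_x}$ is subadditive, the $j$-fold sumset of $T(u)$ lies in $T(k^2u)$ for every $j\le k$.

Every nontrivial subgroup of $\mathbb Z/q$ contains the subgroup of order $p$, on which $\varphi_x$ has mean at least $\gamma/4$. Suppose $k^2u<\gamma/4$. Then these sumsets contain $0$ but no nontrivial subgroup, so their stabilizers are trivial.

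Kneser's theorem (Kneser 1953) states that nonempty finite subsets $B,B'$ of an abelian group satisfy $|B+B'|\ge|B|+|B'|-1$ if $B+B'$ has trivial stabilizer. Iterating it gives $|T(u)|\le|T(k^2u)|/k+1$ for these $u$. Hence

$$
R(x)\le\int_0^\infty k^2s\,e^{-k^2su}\frac{|T(u)|}q\,du\le\frac{R_s(x)}k+\frac1q+e^{-s\gamma/4}.
$$

The last term is at most $L^{-2}$. So every $x$ in the restricted sum satisfies $R(x)\le2R_s(x)/k$.

*Step 2: a lazy matrix.* Let $z=\sum_{i=1}^s\varepsilon_iv_i$, where all variables are independent, $v_i\sim\nu$, and $\varepsilon_i$ equals $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. Since $1-u/2\ge e^{-u}$ on $[0,1]$,

$$
\mathbb P(\langle z,x\rangle=0)=\frac1q\sum_\theta\big(1-\tfrac12\varphi_x(\theta)\big)^s\ge R_s(x).
$$

Let $Z$ have $h$ independent rows distributed as $z$, and let $J$ be the dimension of its kernel modulo $p$. Thinness gives $\sum_{x\in\mathcal F}R_s(x)^h\le\mathbb E L^J$.

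*Step 3: bounding $J$.* Put $j_0=2\Delta+2(N+s)+16m\log(2L)/s$. Then $j_0\log L=o(m)$.

Let $U\subseteq\mathbb F_p^m$ have dimension $j>j_0$, and view the $v_i$ as forms on $U$. By diffuseness, each is independent of its predecessors with conditional probability at least $(j-s-N)/m\ge j/(2m)$. If they have rank $r$, then $z\perp U$ with conditional probability at most $(3/4)^r$. Therefore

$$
\mathbb P(z\perp U)\le\big(1-j/(8m)\big)^s\le e^{-sj/(8m)}.
$$

If $J=j$, then exactly $j-\Delta\ge j/2$ rows of $Z$ lie in the span of their predecessors modulo $p$. Each such row is orthogonal to the kernel of its predecessors, which has dimension at least $j$. A union bound over the positions of these rows gives $\mathbb P(J=j)\le2^he^{-sj^2/(16m)}$. Hence

$$
\mathbb EL^J\le L^{j_0}+2^h\sum_{j>j_0}2^{-j}\le2^{m+1}.
$$

The restricted sum is thus at most $(2/k)^h2^{m+1}=e^{-\omega(N^2)}$. Finally, taking $Z=0$ shows that $|\mathcal F|\le L^m$. If $q\ge L^2$, the other terms therefore total at most $L^m(4/L^2)^h=e^{-\omega(N^2)}$. ∎

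### B.3. Forms That Vanish on the Samples

A *normal modulo $q$* is a form $f:\Lambda\to\mathbb Z/q$ that vanishes on $X_1,\dots,X_{d-1}$ and is nonzero modulo $p$. For a list $u=(u_j)$, write $\langle u\rangle=\{\sum_j\varepsilon_ju_j:\varepsilon_j\in\{0,\pm1\}\}$.

**Lemma 6.** *With probability $1-e^{-\Omega(n)}$, all of the following hold.*

*(a) Every normal modulo a prime has more than $\gamma d_0$ nonzero switch coefficients in every chart.*

*(b) Every normal $f$ modulo a prime power $q\le Q^3$ satisfies $\mathbb P(f(X)=0)\le8/q$ for a fresh sample $X$.*

*(c) Every normal $f$ modulo a prime $p>Q$ satisfies $\kappa\{v:f(v)\notin\langle u\rangle\}\ge\gamma$ for all $u\in\mathbb F_p^t$.*

**Proof.** (a) The first $\lfloor d/2\rfloor$ samples include every class, except with probability $e^{-\Omega(N)}$. Condition on them, and pick a reference sample in each class. Call a nonzero form modulo a prime *admissible* if it vanishes on the references and on the later samples $X_i$, $\lfloor d/2\rfloor<i<d$.

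A form that vanishes on the references is determined by its switch coefficients, which may be arbitrary. It vanishes on a later sample exactly when these coefficients annihilate the difference between that sample and its reference. This difference is a $\{0,\pm1\}$ vector.

Suppose (a) fails. Choose a prime $p$, an admissible $f$ and a chart that minimize the number $j$ of nonzero switch coefficients. Then $1\le j\le\gamma d_0$. Let $S$ be their set of positions, and let $M$ be the matrix of differences restricted to $S$.

If $p>j!$, all $j\times j$ minors of $M$ vanish as integers, so there is also a minimizer with $p=2$. We may thus assume $p\le2\cdot j!$. By minimality, the kernel of $M$ modulo $p$ is one-dimensional. So $f$ is determined up to a scalar by the chart, $S$, $p$, and some $j-1$ later samples. There are $e^{O(j\ell)}$ choices of the chart, $S$, $p$ and the indices of those samples. Fix a choice and condition on those samples.

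By minimality over charts, we need only consider $f$ with $\eta:=\kappa\{f(v)\ne0\}\ge j/d_0$. Let $r=\min(n,\lceil1/(4\eta)\rceil)$. By Lemma 4(a) and inclusion–exclusion, a fresh frame has some $f(v_k)\ne0$ with probability at least

$$
r\eta-r(r-1)\eta^2\ge\tfrac34\min(n\eta,\tfrac14).
$$

Given such a frame, $f(X)\ne0$ with probability at least $1/2$. So $f$ vanishes on the remaining $\Omega(N^2)$ later samples with probability $\exp(-\Omega(\min(nj,N^2)))$. Since $j\ell=o(\min(nj,N^2))$, summing over all choices and all $j$ gives $e^{-\Omega(n)}$.

(b) When (a) holds, every normal is spread. Apply Lemma 5 to all spread forms modulo $q$, with $\nu=\kappa$, $L=Q^3$ and $\Delta=2$. By (3), the expected number of spread normals with $R(f)>4/q$ is at most $2^de^{-\omega(N^2)}$. Sum over $q\le Q^3$, and apply (3) to the remaining normals.

(c) Call a normal modulo $p$ *structured* if, for some chart and some $u\in\mathbb F_p^t$, all its coefficients outside a set $E$ lie in $\langle u\rangle$. Here $E$ consists of the class coordinates and at most $\gamma d_0$ switch coordinates. By averaging over charts, a normal that violates (c) is structured.

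We first bound the prime. A structured normal has the form $Gz$, where $z$ lists $u$ and the coefficients in $E$. The matrix $G$ has entries in $\{0,\pm1\}$ and at most $w=t+b+\lfloor\gamma d_0\rfloor$ columns, and its rows outside $E$ involve only $u$. Let $M$ now have $X_1,\dots,X_{d-1}$ as rows. Then $\operatorname{rank}(MG)<\operatorname{rank}(G)$ modulo $p$.

All minors of $G$ and $MG$ are at most $D^{2w}$ in absolute value. Fix a prime $p_0\in(D^{2w},2D^{2w}]$; note that $p_0>Q$. If $p>p_0$, the ranks modulo $p$ and modulo $p_0$ both equal the rational ranks, so there is a structured normal modulo $p_0$. It therefore suffices to treat $Q<p\le p_0$.

When (a) holds, no normal is supported in $E$. Hence some $|E|$ samples have a nonsingular restriction to $E$ modulo $p$. The number of choices of $p$, $u$, the chart, $E$ and the indices of these samples is at most $p_0^{t+1}N^24^D$. This is $e^{O(N^2)}$, because $tw\ell=O(N^2/\ell)$.

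Fix a choice, and condition on the chosen samples having a nonsingular restriction. Forms that vanish on them are determined by their coefficients outside $E$. So the spread forms that vanish on them and have these coefficients in $\langle u\rangle$ make up a $3^t$-thin family. Apply Lemma 5 with $L=3^t$ and $\Delta=|E|+2$, noting that $p>L^2$ and $\Delta\log L=O(N^2/\ell^2)$. By (3), some member of the family vanishes on all $D-\Delta$ remaining samples with probability at most $2^de^{-\omega(N^2)}$. A union bound completes the proof. ∎

### B.4. Proof of Lemma 1

Lemma 6(b) will control the small prime factors of $\alpha_i$. The next lemma handles all large primes at once.

**Lemma 7.** *Let $Y_1,\dots,Y_4$ be independent random points of $\mathbb Z^2$, with coordinates at most $e^{N^3}$ in absolute value, and put $\rho=2^{-t}$. Suppose that each $Y_i$ lies on any given line with probability at most $\rho$. Suppose also that, for every prime $p>Q$, $Y_4$ lies in any given residue class modulo $p$ with probability at most $\rho$. Then the probability that $Y_1+\dots+Y_4$ is nonzero and divisible by some prime $p>Q$ is $O(1/N)$.*

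**Proof.** Put $Y=Y_1+Y_2$, $Z=-(Y_3+Y_4)$ and $g=N^4$.

Let $\Gamma$ be an irreducible complex plane curve of degree between $2$ and $g$. It is invariant under no nonzero translation, since otherwise it would contain a line. By Bézout's theorem, its translates by two distinct vectors share at most $g^2$ points. Each $Y_i$ has atoms of mass at most $\rho$. With $Y_2'$ an independent copy of $Y_2$, the Cauchy–Schwarz inequality gives

$$
\mathbb P(Y\in\Gamma)^2\le\mathbb P(Y_1+Y_2\in\Gamma,\ Y_1+Y_2'\in\Gamma)\le(1+g^2)\rho.
$$

The real points of a complex line lie on a real line, so a complex line contains $Y$ with probability at most $\rho$. By factoring, any nonzero polynomial of degree at most $g$ vanishes at $Y$ with probability at most $\rho'=g\sqrt{(1+g^2)\rho}$. The same holds for $Z$.

Let $B=\binom{g+2}2$. Take $\lfloor B/2\rfloor$ copies $Y^{(i)}$ of $Y$ and $\lceil B/2\rceil$ copies $Z^{(j)}$ of $Z$, all independent. Let $V$ be the determinant whose rows list the $B$ monomials of degree at most $g$ at these points. If $V\ne0$, then $\log_2|V|=O(gBN^3)$.

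For a prime $p>Q$, let $W_p$ count the pairs $(i,j)$ such that $Y^{(i)}\ne Z^{(j)}$, the two points are congruent modulo $p$, and $Y^{(i)}$ is congruent to no other copy of $Z$. Each $i$ occurs in at most one such pair. Subtracting the row of $Z^{(j)}$ from that of $Y^{(i)}$, for every such pair, shows that $p^{W_p}$ divides $V$. Thus

$$
\mathbf 1\{V\ne0\}\sum_{p>Q}W_p=O(gBN^3). \tag{4}
$$

Now fix $p,i,j$, and condition on distinct, congruent values of $Y^{(i)}$ and $Z^{(j)}$. Another copy of $Z$ falls in the same residue class with probability at most $B\rho$.

The two conditioned rows are linearly independent. Add the other points one at a time. Before each addition, some nonzero polynomial of degree at most $g$ vanishes at all points so far. Unless it also vanishes at the new point, the new row increases the rank. So $V=0$ with conditional probability at most $B\rho'$.

Since $\rho$ is smaller than any fixed power of $1/N$, we have $B(\rho+\rho')\le1/2$. Taking expectations in (4) gives

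$$
\tfrac12\lfloor B/2\rfloor\lceil B/2\rceil\sum_{p>Q}\mathbb P(Y\ne Z,\ Y\equiv Z\bmod p)=O(gBN^3).
$$

The sum is therefore $O(gN^3/B)=O(1/N)$. ∎

**Proof of Lemma 1.** By symmetry take $i=d$, and write $X=X_d$. Condition on $X_1,\dots,X_{d-1}$ satisfying the conclusions of Lemma 6. Their rank is at most $D-2$. By Cramer's rule, two linearly independent primitive integer forms $f_1,f_2$ vanish on them and have coefficients at most $D!$ in absolute value. Then $\alpha_d$ divides both $f_1(X)$ and $f_2(X)$. Any primitive integer form that vanishes on these samples reduces to a normal modulo every prime power.

*Small primes.* For each prime $p\le Q$, let $q_p\le Q^3$ be its least power exceeding $Q^2$. By Lemma 6(b), some $q_p$ divides $f_1(X)$ with probability at most $8/Q$. This event includes $f_1(X)=0$, which proves the first assertion.

Outside this event, the part of $|f_1(X)|$ composed of primes $p\le Q$ has logarithm

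$$
\sum_{p\le Q}\ \sum_{j\ge1:\ p^j\le Q^2}\mathbf 1\{p^j\mid f_1(X)\}\log p.
$$

By Lemma 6(b) and Mertens' estimate, the mean of this sum is at most $8\sum_{p\le Q}\frac{\log p}{p-1}=O(\ell^2)$. So it exceeds $\log H$ with probability $O(\ell^2N^{-1/100})$.

*Large primes.* Split the switches in the frame of $X$ into four blocks, each of size at least $\lfloor n/4\rfloor$. Let $f$ be either $f_1$ modulo a prime $p>Q$, or a nonzero rational combination of $f_1$ and $f_2$. By Lemma 6(c), $\kappa\{f(v)\notin\langle u\rangle\}\ge\gamma$ for every list $u$ of at most $t$ values of $f$. In the rational case, this follows by scaling $f$ to be primitive and reducing modulo a prime above $Q$.

Scan a block, keeping $f(v_k)$ whenever it lies outside $\langle u\rangle$ for the list $u$ kept so far, and stop at $t$ values. By Lemma 4(a) and a Chernoff bound, the scan fails to reach $t$ values with probability $e^{-\Omega(\gamma n)}$. If it succeeds, the kept values have $2^t$ distinct subset sums. Given the frame, the block sum $\sum_k\xi_kf(v_k)$ then has no atom of mass above $2^{-t}$.

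We need success for all these $f$ simultaneously. Success depends on $f$ only through which signed sums $w$ of at most $t$ switches it annihilates. There are $e^{O(\ell^3)}$ such sums. Each nonzero integer $f_1(w)$ has at most $N^3$ prime factors. Each $w$ with $(f_1(w),f_2(w))\ne0$ is annihilated by only one rational combination, up to scaling. So only $e^{O(\ell^3)}$ vanishing patterns occur. With probability $1-e^{-\Omega(\gamma n)}$, all four scans therefore succeed for every $f$.

Condition on such a frame. Let $Y_j$ be the sum of $\xi_k\,(f_1(v_k),f_2(v_k))$ over block $j$, with $(f_1(X^0),f_2(X^0))$ added to $Y_1$. The lattice points of any line lie on a rational line, and the coordinates of the $Y_j$ are at most $(D+4n)D!\le e^{N^3}$ in absolute value. So Lemma 7 applies. It shows that $(f_1(X),f_2(X))$ is nonzero and divisible by a prime above $Q$ with probability $O(1/N)$.

Outside the exceptional events above, $1\le\alpha_d\le H$. ∎

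### B.5. Proof of Lemma 2

Let $S$ be the support of $c$, and put $j=|S|$. There are at most $d^j=e^{O(j\ell)}$ choices of $S$.

*Case 1: $2\le j\le N^{3/4}$, ranking data.* Fix $i\in S$. The probability that every nonzero entry of the matrix $X_i$ is shared with another sample in $S$ is at most $j^N/N!=e^{-\Omega(N\ell)}$. This bound survives a union over $S$ and $i$. Outside these events, every $c_i$ with $i\in S$ equals an entry of $X(\tau)$, and so equals $1$. This contradicts $\sum_ic_i=1$.

*Case 2: $2\le j\le N^{3/4}$, comparison or top set data.* Restrict the samples in $S$ to the comparisons within $\lfloor N/2\rfloor$ fixed disjoint pairs of products. This gives a $\lfloor N/2\rfloor\times j$ matrix of independent fair bits.

Given a relation, choose at most $j$ rows that span the row space, and record the entries of $X(\tau)$ in them. There are at most $(N+1)^j$ choices of row indices and entries. For each choice, condition on those rows and fix a vector $c'\in\mathbb Q^S$ without zero entries that produces the recorded values, if one exists. For the choice arising from the relation, $c'$ and $c$ agree on every row. So every other row must have inner product $0$ or $1$ with $c'$.

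Two nonzero numbers have at least three distinct subset sums. Each other row therefore meets this requirement with probability at most $3/4$. The total probability is $e^{O(j\ell)}(3/4)^{\lfloor N/2\rfloor-j}=e^{-\Omega(N)}$.

*Case 3: $N^{3/4}<j\le\gamma d$, all data types.* Fix $S$ and $\tau$, and put $u=\min(jn,\lfloor d_0/8\rfloor)$. Then $(N+j)\ell=o(u)$.

Consider the first $u$ switches in the frames of the samples in $S$. At the cost of a factor $2^j$, treat them as independent. By Lemma 4(b), each has a new lead with conditional probability at least $1/2$. So the frames have $T\ge u/4$ distinct leads, except with probability $2^je^{-u/8}$.

Condition on such frames. Go through the coordinates in order, revealing at coordinate $r$ the bits of the switches with lead $r$. This determines coordinate $r$ of every sample in $S$. Maintain the affine space of vectors $c\in\mathbb Q^S$ that satisfy $X(\tau)=\sum_{i\in S}c_iX_i$ in the coordinates seen so far. Before each step, choose a vector without zero entries in this space. If there is none, no relation with this $S$ and $\tau$ exists.

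At each of the $T$ leads, the chosen vector violates the new equation with conditional probability at least $1/2$. Each violation lowers the dimension of the space or empties it, so a relation allows at most $j$ violations. Its probability is thus at most $\mathbb P(\mathrm{Bin}(T,\frac12)\le j)=e^{-\Omega(u)}$. A union bound over the $N!\,d^j=e^{o(u)}$ choices of $\tau$ and $S$, and then over $j$, completes the proof. ∎

### B.6. Proof of Lemma 3

Fix $\tau$ and a set $I$ of $m\ge d-\gamma d/2$ indices. There are at most $N!\,2^d=e^{O(N^2)}$ choices. Condition on the samples outside $I$, and let $W$ be their span. Let $\mathcal F$ consist of the vectors in $\mathcal P^I$ with at least $\gamma d/2$ nonzero entries. It suffices to show that

$$
\sum_{c\in\mathcal F}\mathbb P\Big(\sum_{i\in I}c_iX_i\in X(\tau)+W\Big)\le e^{-\omega(N^2)}. \tag{5}
$$

On $W$, all but $\dim W\le d-m$ coordinates are linear functions of the preceding coordinates. By Lemma 4(b), we can choose a set $\mathcal J$ of $h=m-\lceil3N^{1.95}\rceil$ switch coordinates that have this property and have lead probability at least $N^{-0.1}/d_0$. Fix a prime $p>H^6$. Reduction modulo $p$ is defined and injective on $\mathcal P$.

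Fix $c\in\mathcal F$. Independently for each $i\in I$, draw $n_i$ from the Poisson distribution of mean $n/2$, conditioned to be at most $n$. Call the first $n_i$ switches in the frame of $X_i$ *active*. Condition on the frames, the $n_i$, and the bits of the inactive switches. Reveal the remaining bits in the order of their leads.

At a coordinate $r\in\mathcal J$, the event in (5) and the bits already revealed prescribe the value of $\sum\xi_{ik}c_i$, summed over the active switches with lead $r$. By Fourier inversion modulo $p$, this value is taken with conditional probability at most

$$
\rho_r=\frac1p\sum_{\theta\in\mathbb F_p}\ \prod_{(i,k)\text{ active, lead }r}\Big|\cos\frac{\pi\theta c_i}p\Big|,
$$

where $c_i$ is read modulo $p$. These quantities depend only on the active switches. So the probability in (5) is at most $\mathbb E\prod_{r\in\mathcal J}\rho_r$.

A Poisson variable of mean $n/2$ is at most $n$ with probability at least $1/2$. By Lemma 4(a), the law of the active switches of each sample is therefore at most $4$ times that of a Poisson process with intensity $(n/2)\kappa$.

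Under the Poisson law, the $\rho_r$ are independent. The number of factors in $\rho_r$ is Poisson with mean

$$
\mu_r\ge\frac{mnN^{-0.1}}{2d_0}\ge2N^{1/5},
$$

and their indices $i$ are independent and uniform in $I$. Let $\nu$ be uniform on the unit vectors of $\mathbb Z^I$. The Poisson generating function and $|\cos z|\le1-\frac12\sin^2z$ give $\mathbb E\rho_r\le R_{\mu_r/2}(c)\le R(c)$.

The left side of (5) is thus at most $4^m\sum_{c\in\mathcal F}R(c)^h$. Modulo $p$, every member of $\mathcal F$ is spread, and $\mathcal F$ is $H^3$-thin because $|\mathcal P|\le H^3$. Apply Lemma 5 with $L=H^3$, $q=p>L^2$ and $\Delta=\lceil3N^{1.95}\rceil$, for which $\Delta\log L=O(N^{1.96})$. This gives (5), and completes the proof of Lemma 3 and of Theorem 2. ∎
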